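# EXPONENTIAL AND INFINITE PENALTY THRESHOLDS IN SURFACE RECONSTRUCTION VIA $L^1$-MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L^1$ reconstruction method of Dobrev, Guermond, and Popov interpolates vertex data by continuous bicubic elements and penalizes the jumps of the normal derivative. The threshold above which the penalty makes every reconstruction $\mathcal C^1$ is studied. Under uniform $N\times N$ refinement of a fixed parallelogram mesh of a simple polygon, the threshold either stays bounded as $N\to\infty$ or has exact order $(2+\sqrt3)^{mN}$ for an integer $m\ge1$. An explicit condition at the coarse vertices decides which case occurs. On a hexagon made of twelve congruent rhombi, $m=1$ and all $\mathcal C^1$ bicubic interpolants of $x^5$ diverge exponentially. On a mesh of 21 convex quadrilaterals the threshold is infinite, which disproves the statement that it is finite on every quadrilateral mesh.

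**Key words.** $L^1$-minimization, exact penalty, bicubic finite elements, vertex interpolation, extraordinary vertices, lower bounds

**AMS subject classifications.** 41A15, 41A05, 65D07, 65N30

## 1. Introduction.

A smooth surface through given data can be sought in a space of functions that are merely continuous, provided that creases are penalized. Dobrev, Guermond, and Popov [5] use this idea to relax the $L^1$-splines of Lavery [10]. They minimize the elementwise $L^1$-norm of the Hessian plus $\alpha$ times the $L^1$-norm of the jumps of the normal derivative. According to [5, Proposition 2.5], on every quadrilateral mesh there is a threshold $\bar\alpha$, independent of the vertex data, above which all minimizers are $\mathcal C^1$. The dependence of $\bar\alpha$ on the mesh-size is left open in [5, Remark 2.4], where experiments on Cartesian grids suggest that $\alpha=5$ is enough.

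The question is tied to the structure of $\mathcal C^1$ splines on unstructured meshes. At a vertex of even valence, the edge curves of a smooth surface must satisfy the vertex enclosure constraint; see Peters [12] and Bercovier and Matskewich [1]. Along an interface between patches, the trace may be forced to be smoother than the surface itself [4, 13]. These restrictions need not harm approximation, since Kapl, Sangalli, and Takacs [8] construct $\mathcal C^1$ bicubic macro-elements of optimal order on convex quadrilaterals split $3\times3$. The closest negative result that we know is due to Qiu [14]. It gives triangulations on which $\mathcal C^1$ cubics cannot interpolate all vertex data, and it measures the cost of interpolation near these configurations by a Schur complement.

The present paper shows that bicubic vertex interpolation can become exponentially unstable under uniform refinement, although the shapes of the cells never change and smooth interpolants exist. Let $\rho=2+\sqrt3$. Fix a parallelogram mesh of a simple polygon, and divide each cell into $N^2$ equal parts. We prove that, for large $N$,

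$$c_1\rho^{mN}\le 1+\bar\alpha\le c_2\rho^{mN}.$$

The integer $m\ge0$ is computed from the coarse mesh. It is positive exactly when that mesh has what we call a balanced vertex, such as a point where six equal rhombi meet at $60^\circ$ angles. The mechanism is as follows. At a balanced vertex, a signed sum of the traces along the coarse edges is a $\mathcal C^2$ cubic spline whose two free parameters are both fixed at the same end. Interpolation then becomes an initial value problem, and the classical exponential growth of cubic null splines [2] takes over.

Section 2 fixes the setting and states the result on the threshold. It also states that, on the same meshes, the error estimate of [5] holds uniformly for $1\le\alpha\le c_0\rho^N$. Both results are proved in section 3, where we show in addition that biquartic elements have a bounded threshold on these meshes. Section 4 contains two examples. In the first, the reconstructions of a polynomial pass from convergence to exponential divergence when $\alpha$ is of order $\rho^N$. In the second, the cells are convex but not all parallelograms, and almost no data admit a $\mathcal C^1$ interpolant. The existence of the integer $m$ is established in the appendix.

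## 2. The $L^1$-minimization problem.

**2.1. The finite element setting.** Let $\Omega$ be the interior of a simple closed polygon, and let $\mathcal T_h$ be a conforming mesh of $\Omega$ by strictly convex quadrilaterals. As in [5], $X_h$ is the space of continuous functions whose pullback from each cell to the unit square, under the bilinear map, lies in $\mathbb Q_3$. We write $X_h^0$ for the subspace of functions vanishing at all vertices and $\mathcal F_h^i$ for the set of interior edges. Set

$$E(v)=\sum_{T\in\mathcal T_h}\int_T\big(|v_{xx}|+2|v_{xy}|+|v_{yy}|\big),\qquad R(v)=\sum_{F\in\mathcal F_h^i}\int_F\big|[\![\partial_{\boldsymbol n}v]\!]\big|.$$

A function $v\in X_h$ belongs to $\mathcal C^1(\overline\Omega)$ if and only if $R(v)=0$. Given values at the vertices, let $Y_h$ be the set of functions in $X_h$ that take these values. For $\alpha>0$, a *reconstruction* is a solution $u_h\in Y_h$ of

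$$J_\alpha(u_h)=\min_{v\in Y_h}J_\alpha(v),\qquad J_\alpha=E+\alpha R. \tag{2.1}$$

Reconstructions exist because $E$ is a norm on $X_h^0$.

DEFINITION 2.1. *The threshold $\bar\alpha(\mathcal T_h)\in[0,\infty]$ is the infimum of the numbers $a\ge0$ such that, for all $\alpha>a$ and all vertex data, every reconstruction is in $\mathcal C^1(\overline\Omega)$.*

*Remark* 2.1. Throughout the paper, $E$ and $R$ may be replaced by seminorms that are equivalent to them with constants independent of $h$. The results therefore also cover the fully discrete functional of [5], with any quadrature satisfying [5, (2.16)].

**2.2. Refined parallelogram meshes.** Until the end of section 4.1, $\mathcal T_1$ is a fixed conforming mesh of $\Omega$ by parallelograms, with vertex set $\mathcal V$. For $h=1/N$, the mesh $\mathcal T_h$ is obtained by dividing each coarse cell into an $N\times N$ array of congruent parallelograms. Positive constants $c,c',c_0,\dots$ may depend on $\mathcal T_1$ and on the constants of Remark 2.1, but not on $N$, $\alpha$, or the data.

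An interior edge is *bent* if the sides of its two cells that are transversal to it are not parallel to each other. Thus the two cells at an interior edge that is not bent have the same pair of side directions.

Let $a_1,\dots,a_k$ be the edge vectors leaving a vertex, in counterclockwise order. Let $T_i$ be the cell between $a_i$ and $a_{i+1}$, and let $\theta_i$ be its angle at the vertex. Indices are taken modulo $k$ at an interior vertex. If the $i$th edge is interior, set

$$\kappa_i=\frac{\cot\theta_{i-1}+\cot\theta_i}{|a_i|^2}. \tag{2.2}$$

This number is nonzero exactly when the edge is bent.

DEFINITION 2.2. *Let $Z$ be the set of interior vertices of $\mathcal T_1$ that have even valence and lie on at least one bent edge. A vertex $z\in Z$ is balanced if*

$$\sum_{i=1}^k(-1)^i\kappa_i a_i=0. \tag{2.3}$$

For instance, an interior vertex of even valence $k\ge6$ with equal angles and equal edge lengths is balanced. Related alternating cotangent sums appear in the work of Guzmán and Scott [6] on cubic Stokes elements on triangles.

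For $z\in Z$ and its coarse neighbor $z'=z+a_i$, put $\gamma_{zz'}=(-1)^i\kappa_i$. For $\varepsilon\in\mathbb R$, define $M(\varepsilon):(\mathbb R^2)^{\mathcal V}\to\mathbb R^Z$ by

$$(M(\varepsilon)g)_z=\sum_{z'\sim z}\gamma_{zz'}\,(z'-z)\cdot(g_z-\varepsilon g_{z'}). \tag{2.4}$$

The rows of $M(0)$ have disjoint supports, and the row of $z$ vanishes exactly when $z$ is balanced. With Euclidean norms, let $\sigma(\varepsilon)=\min_{|\omega|=1}|M(\varepsilon)^t\omega|$.

PROPOSITION 2.1. *Assume that $Z\ne\emptyset$. There is an integer $m\ge0$ such that*

$$c|\varepsilon|^m\le\sigma(\varepsilon)\le c'|\varepsilon|^m\qquad\text{for all small }\varepsilon\ne0. \tag{2.5}$$

*Moreover, $m=0$ if and only if no vertex is balanced.*

The proof is deferred to the appendix. We call $m$ the *index* of $\mathcal T_1$, and we set $m=0$ if $Z=\emptyset$.

**2.3. The threshold and the error.** The index determines the order of the threshold.

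THEOREM 2.2. *Let $\mathcal T_1$ be a parallelogram mesh of a simple polygon, with index $m$. There are $c_1,c_2>0$ and $N_0$ such that*

$$c_1(2+\sqrt3)^{mN}\le1+\bar\alpha(\mathcal T_{1/N})\le c_2(2+\sqrt3)^{mN}\qquad\forall N\ge N_0. \tag{2.6}$$

*In particular, the threshold stays bounded as $N\to\infty$ if and only if $\mathcal T_1$ has no balanced vertex.*

Let $X=\{u\in W^{1,1}(\Omega):\nabla u\in[BV(\Omega)]^2\}$, a subspace of $\mathcal C^0(\overline\Omega)$, and let $\Pi_h$ be the $\mathbb Q_1$ Lagrange interpolant. We use the following estimate from [5, (2.4), (2.5), (2.9), and Remark 2.2]:

$$h^{-2}\|u-\Pi_hu\|_{L^1}+h^{-1}|u-\Pi_hu|_{W^{1,1}}+E(\Pi_hu)+R(\Pi_hu)\le c|\nabla u|_{BV}\quad\forall u\in X. \tag{2.7}$$

The proof of the error estimate in [5, Proposition 2.2] gives a constant that grows linearly with $\alpha$. The next result removes this dependence over an exponentially large range.

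THEOREM 2.3. *Let $\mathcal T_1$ be as in Theorem 2.2. There are $c_0,c>0$ and $N_0$ with the following property. If $N\ge N_0$, $1\le\alpha\le c_0(2+\sqrt3)^N$, and $u\in X$, then every reconstruction from the vertex values of $u$ satisfies*

$$\|u-u_h\|_{L^1}+h|u-u_h|_{W^{1,1}}\le c\,h^2|\nabla u|_{BV}. \tag{2.8}$$

*If $m=0$, the upper restriction on $\alpha$ is not needed.*

Section 4.1 shows that, in general, this range of $\alpha$ cannot be enlarged by more than a constant factor.

## 3. Analysis of the threshold.

In this section we dilate the plane by the factor $N$, which leaves $E$ and $R$ unchanged. Every cell becomes a translate of a cell of $\mathcal T_1$, and the coarse vertex $z$ moves to $Nz$. Only finitely many local configurations occur, so all local norm equivalences are uniform in $N$.

**3.1. Degrees of freedom.** A bicubic on a parallelogram is determined by its Hermite data at the four corners. Its trace on an edge depends only on the values and the slopes along that edge. The following are therefore independent coordinates on $X_h$:

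- the *value* $v(p)$ at each vertex $p$;
- the one-sided *slope* $\partial_av(p)$ for each vertex $p$ and each edge $[p,p+a]$, where $\partial_a=a\cdot\nabla$;
- the *twist* $\tau_i=|T_i|^{-1}\partial_{a_i}\partial_{a_{i+1}}(v|_{T_i})(p)$ for each vertex $p$ and each cell $T_i$ at $p$.

Let $\|v\|$ be the sum of their absolute values. Norm equivalence on each cell gives

$$E(v)+R(v)\le c\|v\|\quad\forall v\in X_h,\qquad\qquad\|v\|\le cE(v)\quad\forall v\in X_h^0. \tag{3.1}$$

Let $G_h\subset X_h$ consist of the functions whose gradient is single-valued at every vertex. In $G_h$, the values, the vertex gradients, and the twists can be prescribed freely.

**3.2. The condition at a vertex.** Fix a vertex $p$, and let $q_i=\partial_{a_i}^2v(p)$ be the one-sided second derivative along its $i$th edge. Suppose that this edge is interior. Let $\boldsymbol t=a_i/|a_i|$, and let $\boldsymbol n$ be the unit normal pointing into $T_i$. Expanding $a_{i\pm1}$ in this frame gives, at $p$,

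$$\tau_i=\cot\theta_i\,v_{\boldsymbol{tt}}+(v|_{T_i})_{\boldsymbol{tn}},\qquad\tau_{i-1}=\cot\theta_{i-1}\,v_{\boldsymbol{tt}}-(v|_{T_{i-1}})_{\boldsymbol{tn}}.$$

Hence, up to sign, the tangential derivative of the jump at $p$ is

$$r_{p,i}(v)=\tau_{i-1}+\tau_i-\kappa_iq_i. \tag{3.2}$$

If $p$ is an interior vertex of even valence, the twists cancel in the alternating sum, and we define

$$\Phi_p(v)=\sum_{i=1}^k(-1)^i\kappa_iq_i=-\sum_{i=1}^k(-1)^ir_{p,i}(v). \tag{3.3}$$

The equation $\Phi_p(v)=0$ is the vertex enclosure constraint [1, 12]. We need it in a quantitative form. Sums of $|\Phi_p|$ below run over all interior vertices of even valence.

LEMMA 3.1. *Let $v\in G_h$. Then $\sum_p|\Phi_p(v)|\le cR(v)$. Moreover, by changing only the twists of $v$, one obtains $\tilde v\in G_h$ such that*

$$\|v-\tilde v\|\le cR(v),\qquad R(\tilde v)\le c\sum_p|\Phi_p(v)|.$$

*Proof.* Since the cells are parallelograms, the jump on each edge is a cubic polynomial. For functions in $G_h$ it vanishes at both ends, so it is determined by its two end derivatives. Thus $R$ is uniformly equivalent to $\sum_{p,i}|r_{p,i}|$ on $G_h$, and the first assertion follows from (3.3).

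At each vertex, consider the equations $\delta_{i-1}+\delta_i=r_{p,i}(v)$, one for each interior edge. They can all be solved at a boundary vertex or at an interior vertex of odd valence. At an interior vertex of even valence we solve all but the last. In each case we can take $\sum_i|\delta_i|\le c\sum_i|r_{p,i}(v)|$. Replace $\tau_i$ by $\tau_i-\delta_i$. The quantities (3.2) now vanish, except for one at each interior vertex of even valence. By (3.3), that one equals $\pm\Phi_p(v)$. ∎

**3.3. Reduction to the coarse mesh.** At a vertex inside a coarse cell, all $\kappa_i$ vanish. Consider next an interior coarse edge from $z$ to $z'=z+a$, whose two cells have angles $\theta,\theta'$ at $z$. The trace

$$f(t)=v(Nz+ta),\qquad 0\le t\le N,$$

of $v\in G_h$ is a $\mathcal C^1$ cubic spline with integer knots. At $p=Nz+ja$, $0<j<N$, the four angles are $\theta,\pi-\theta,\pi-\theta',\theta'$. The coefficients (2.2) are $\kappa,0,-\kappa,0$, with $\kappa=(\cot\theta+\cot\theta')/|a|^2$. Therefore

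$$\Phi_p(v)=\kappa\big(f''(j^-)-f''(j^+)\big). \tag{3.4}$$

In terms of $s_j=f'(j)$, the Hermite formulas give

$$f''(j^-)-f''(j^+)=2(s_{j-1}+4s_j+s_{j+1})-6\big(f(j+1)-f(j-1)\big). \tag{3.5}$$

Let $S_h\subset G_h$ consist of the functions whose trace on every bent coarse edge is $\mathcal C^2$, and let $S_h^0=S_h\cap X_h^0$. Write

$$\Phi(v)=(\Phi_{Nz}(v))_{z\in Z},\qquad g(v)=(\nabla v(Nz))_{z\in\mathcal V}.$$

On $S_h$, all the functionals $\Phi_p$ other than the components of $\Phi$ vanish. By (3.3) and (3.4), every $v\in X_h\cap\mathcal C^1$ belongs to $S_h$ and satisfies $\Phi(v)=0$.

Put $\lambda=\log\rho$, so that $\cosh\lambda=2$ and $\sinh\lambda=\sqrt3$, and set

$$\varepsilon_N=\frac{(-1)^N}{\cosh N\lambda},\qquad\mu_N=2\sqrt3\coth N\lambda.$$

Then $\rho^{-N}\le|\varepsilon_N|\le2\rho^{-N}$ and $2\sqrt3\le\mu_N\le4$.

LEMMA 3.2. *The following hold.*

1. *For every $v\in X_h$ there is $v_1\in S_h$ with $v-v_1\in X_h^0$ and $\|v-v_1\|\le cR(v)$.*
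2. *For every $g\in(\mathbb R^2)^{\mathcal V}$ there is $w\in S_h^0$ with $g(w)=g$ and $\|w\|\le c|g|$.*
3. *Every $w\in S_h^0$ satisfies*

$$\Phi(w)=-\mu_NM(\varepsilon_N)\,g(w). \tag{3.6}$$

*Proof.* At each vertex, select the gradient of $v$ from one adjacent cell and use it to redefine all slopes there. Keep the values and the twists. The gradients from two consecutive cells differ by the jump across their common edge. The resulting $v_0\in G_h$ therefore satisfies $\|v-v_0\|\le cR(v)$, and so $R(v_0)\le cR(v)$.

By Lemma 3.1 and (3.4), the absolute values of the jumps (3.5) of $v_0$ on the bent coarse edges sum to at most $cR(v)$. The tridiagonal matrix with rows $(1,4,1)$ has an inverse of $\ell_1$-norm at most $1/2$. On each bent coarse edge, we use this inverse to correct $s_1,\dots,s_{N-1}$, changing only the tangential component of the gradient at these vertices. Corrections on different coarse edges do not interfere. This proves part 1.

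For part 2, start from the function in $G_h$ with gradients $g$ at the coarse vertices and with all other gradients, all values, and all twists equal to zero. Then apply the same tridiagonal correction.

For part 3, let $f$ be the trace of $w$ on a bent coarse edge. Then $s_{j-1}+4s_j+s_{j+1}=0$ and $f''(0)=-4s_0-2s_1$. Solving the recurrence gives

$$s_j=(-1)^j\Big(s_0\cosh j\lambda+\frac{f''(0)}{2\sqrt3}\sinh j\lambda\Big).$$

Taking $j=N$ yields $f''(0)=-\mu_N(s_0-\varepsilon_Ns_N)$. Here $s_0=a\cdot g_z(w)$ and $s_N=a\cdot g_{z'}(w)$. Only bent edges contribute to (3.3), so summation gives (3.6). ∎

**3.4. Proof of Theorem 2.2.** If $Z=\emptyset$, the lower bound is trivial and the step involving $M$ below is omitted. Otherwise, take $N\ge3$ so large that (2.5) applies to $\varepsilon_N$.

*Upper bound.* Let $v\in X_h$, and let $v_1$ be given by Lemma 3.2. Then $|\Phi(v_1)|\le cR(v)$ by Lemma 3.1 and (3.1). By (2.5), the equation $-\mu_NM(\varepsilon_N)g=\Phi(v_1)$ has a solution with $|g|\le c\rho^{mN}R(v)$. Extend $g$ to $w\in S_h^0$ by part 2 of Lemma 3.2. By (3.6), all the functionals $\Phi_p$ vanish on $v_1-w$. Applying Lemma 3.1 to $v_1-w$, we obtain $\tilde v\in X_h\cap\mathcal C^1$ with the same vertex values as $v$ and

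$$E(v-\tilde v)\le KR(v),\qquad K=c\rho^{mN}. \tag{3.7}$$

If $\alpha>K$ and $R(v)>0$, then

$$J_\alpha(\tilde v)=E(\tilde v)\le E(v)+KR(v)<J_\alpha(v),$$

so $v$ is not a reconstruction. Hence $\bar\alpha\le K$.

*Lower bound.* The $\mathcal C^2$ cubic spline

$$\varphi(t)=\tfrac12(1-t)_+^3-\tfrac14(2-t)_+^3+\tfrac1{18}(3-t)_+^3$$

satisfies $\varphi(0)=\varphi'(0)=0$ and $\varphi''(0)=1$, and it vanishes for $t\ge3$. For each $z\in Z$, choose a bent coarse edge $zz'$. Let $w^z\in G_h$ have trace $\varphi/\gamma_{zz'}$ on this edge, with vertex gradients parallel to it, and let all its other values, gradients, and twists be zero. Its trace on every other coarse edge vanishes. Thus $w^z\in S_h$, $\|w^z\|\le c$, and $\Phi(w^z)$ is the coordinate vector of $z$.

Choose a unit vector $\omega\in\mathbb R^Z$ with $|M(\varepsilon_N)^t\omega|=\sigma(\varepsilon_N)$. Take as data the vertex values of $w=\sum_z\omega_zw^z$. If $v\in Y_h$ is $\mathcal C^1$, then $w-v\in S_h^0$ and $\Phi(w-v)=\omega$. By (3.6), (2.5), and (3.1),

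$$1=-\mu_N\,g(w-v)\cdot M(\varepsilon_N)^t\omega\le c\rho^{-mN}\|w-v\|\le c'\rho^{-mN}E(w-v).$$

Since $E(w)\le c$, we obtain

$$1+E(v)\ge c\rho^{mN}\qquad\forall v\in Y_h\cap\mathcal C^1. \tag{3.8}$$

If $\alpha>\bar\alpha$, a reconstruction $u_h$ is $\mathcal C^1$ and satisfies $E(u_h)\le J_\alpha(w)\le c(1+\alpha)$. Hence $1+\alpha\ge c_1\rho^{mN}$. Letting $\alpha$ decrease to $\bar\alpha$ finishes the proof. ∎

*Remark* 3.1. The passage from (3.7) to the upper bound is the usual exact penalty argument; cf. [7]. If no edge is bent, as on Cartesian grids, the construction reduces to a vertex averaging of the kind used for $\mathcal C^0$ interior penalty methods [3].

*Remark* 3.2. The lower bound is not avoided by minimizing inexactly. For the data above, (3.8) shows that a $\mathcal C^1$ interpolant with $J_\alpha(v)\le c_a\min_{Y_h}J_\alpha$, $c_a\ge1$, can exist only if $c_a(1+\alpha)\ge c\rho^{mN}$.

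The bound also applies to the relaxed method of [5], which minimizes over $X_h$ the sum of $J_\alpha$ and $\beta$ times the $\ell_1$-norm of the misfit at the vertices. Suppose that a relaxed minimizer is $\mathcal C^1$ and interpolates these data. Comparing it with $w$ and with $0$ gives $1+\min(\alpha,\beta)\ge c\rho^{mN}$.

**3.5. Proof of Theorem 2.3.** The point is that all but an exponentially small part of the jumps of a function in $X_h^0$ can be removed at bounded cost.

LEMMA 3.3. *For large $N$ and every $v\in X_h^0$ there is $\tilde v\in X_h^0$ such that*

$$\|v-\tilde v\|\le cR(v),\qquad R(\tilde v)\le c\rho^{-N}\|v\|.$$

*If $m=0$, one can take $R(\tilde v)=0$.*

*Proof.* Lemma 3.2 gives $v_1\in S_h^0$ with $\|v-v_1\|\le cR(v)$. The rows of $M(0)$ belonging to unbalanced vertices are linearly independent. For large $N$, the same rows of $M(\varepsilon_N)$ therefore have a uniformly bounded right inverse. Using parts 2 and 3 of Lemma 3.2, we find $v_2\in S_h^0$ with $\|v-v_2\|\le cR(v)$ and $\Phi_{Nz}(v_2)=0$ for all unbalanced $z\in Z$. In particular, $\|v_2\|\le c\|v\|$.

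At a balanced vertex, (2.3) and (3.6) give $|\Phi_{Nz}(v_2)|\le c|\varepsilon_N|\,\|v_2\|$. It remains to apply Lemma 3.1 to $v_2$. ∎

Now let $U=|\nabla u|_{BV}$ and $v=u_h-\Pi_hu\in X_h^0$. Since $\alpha\ge1$, (2.7) gives $\alpha R(u_h)\le J_\alpha(\Pi_hu)\le c\alpha U$, so $R(v)\le cU$. With $\tilde v$ from Lemma 3.3, the function

$$u_h-\tilde v=\Pi_hu+(v-\tilde v)$$

belongs to $Y_h$ and satisfies $E(u_h-\tilde v)\le cU$. Minimality yields

$$E(u_h)+\alpha R(u_h)\le cU+\alpha R(u_h)+\alpha R(\tilde v).$$

Cancelling $\alpha R(u_h)$ and using (3.1) and (2.7), we find

$$\|v\|\le cE(v)\le c'U+c'\alpha\rho^{-N}\|v\|.$$

The last term is absent if $m=0$, and it can be absorbed if $\alpha\le\rho^N/(2c')$. Thus $\|v\|\le cU$. In the original variables, $\|v\|_{L^1}+h|v|_{W^{1,1}}\le ch^2\|v\|$. Together with (2.7), this proves (2.8). ∎

**3.6. Biquartic elements.** One more polynomial degree removes the exponential growth.

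PROPOSITION 3.4. *Let $\mathcal T_1$ be as in Theorem 2.2. If $\mathbb Q_3$ is replaced by $\mathbb Q_4$, then $\bar\alpha(\mathcal T_{1/N})\le c$ for all $N\ge2$.*

*Proof.* It suffices to obtain (3.7) with $K=c$. The identities (3.2)–(3.4) and the bound $\sum|r_{p,i}|\le cR$ hold for biquartics. Given a biquartic $v$, the bicubic corrections used for part 1 of Lemma 3.2 therefore produce $v_1$ with single-valued vertex gradients and $\mathcal C^2$ traces on bent coarse edges.

Define $\psi$ by

$$12\psi(t)=\begin{cases}t^2(1-t)(6-5t),&0\le t\le1,\\(1-t)(2-t)^3,&1\le t\le2,\\0,&t\ge2.\end{cases}$$

This $\mathcal C^2$ spline vanishes at all knots, and $\psi'(0)=0$, $\psi''(0)=1$. Construct $w^z$ as in section 3.4, with $\psi$ in place of $\varphi$. The quartic part of the trace on an edge is supplied by a multiple of $t^2(1-t)^2(1-s)$ in the two adjacent cells, where $(t,s)\in[0,1]^2$ are affine coordinates with $s=0$ on the edge. Subtracting $\sum_z\Phi_{Nz}(v_1)w^z$ annihilates all $\Phi_p$ without changing any vertex value. The twist correction of Lemma 3.1 then annihilates all $r_{p,i}$.

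The remaining jump on each edge is a multiple of $t^2(1-t)^2$. We remove it with a multiple of $t^2(1-t)^2s(1-s)^2$ in one adjacent cell, which affects no other edge. Each of these corrections has $E+R$ bounded by $cR(v)$. ∎

## 4. Two examples.

**4.1. The hexagon.** Let $\zeta_i=(\cos\frac{i\pi}3,\sin\frac{i\pi}3)$, with indices modulo 6. The regular hexagon with vertices $2\zeta_i$ is tiled by twelve congruent rhombi, with vertex lists

$$(0,\ \zeta_i,\ \zeta_i+\zeta_{i+1},\ \zeta_{i+1}),\qquad(\zeta_i,\ \zeta_i+\zeta_{i-1},\ 2\zeta_i,\ \zeta_i+\zeta_{i+1}).$$

Take this tiling as $\mathcal T_1$. Its interior vertices are the origin and the six points $\zeta_i$, and the latter have valence three. Hence $Z=\{0\}$. At the origin, $\kappa_i=2/\sqrt3$ and $\sum(-1)^i\zeta_i=0$. Thus $M(\varepsilon)$ is $\varepsilon$ times a fixed nonzero row, and $m=1$.

The exponential threshold is already needed for a single polynomial.

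THEOREM 4.1. *On the refinements of this mesh, take the data from $u(x,y)=x^5$. For $N\ge3$, every $v\in Y_h\cap\mathcal C^1(\overline\Omega)$ satisfies*

$$\|u-v\|_{L^\infty}\ge\frac{(2+\sqrt3)^N}{96\,N^5}. \tag{4.1}$$

*Moreover, for large $N$ the following hold.*

1. *If $1\le\alpha\le c_0\rho^N$, every reconstruction satisfies $\|u-u_h\|_{L^1}\le ch^2$, and none is $\mathcal C^1$.*
2. *If $\alpha\ge c_2\rho^N$, every reconstruction is $\mathcal C^1$ and satisfies $\|u-u_h\|_{L^1}\ge cN^{-7}\rho^N$.*

*Proof.* We work in the original variables. Define

$$f(t)=\frac{8N^5}{15}\sum_{i=1}^6(-1)^iv(th\zeta_i),\qquad0\le t\le N.$$

Since $\sum(-1)^i\cos^5\frac{i\pi}3=\frac{15}8$, the same expression with $u$ in place of $v$ equals $t^5$. In particular, $f(j)=j^5$ for $j=0,\dots,N$.

The six rays are bent, so $f$ is a $\mathcal C^2$ cubic spline. The identity $\sum(-1)^i\zeta_i=0$ gives $f'(0)=0$, and $\Phi_0(v)=0$ gives $f''(0)=0$. Thus $f(t)=t^3$ on $[0,1]$. By (3.5), the slopes satisfy

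$$s_0=0,\qquad s_1=3,\qquad s_{j-1}+4s_j+s_{j+1}=30j^4+60j^2+6.$$

The solution is

$$s_j=5j^4-\tfrac23+\tfrac23(-1)^j\cosh j\lambda.$$

Let $t_0=N-\frac12$. The formula $f(t_0)=\frac12(f(N-1)+f(N))+\frac18(s_{N-1}-s_N)$ gives

$$f(t_0)-t_0^5=\frac{(-1)^{N-1}}{12}\big(\cosh(N-1)\lambda+\cosh N\lambda\big)-\frac{5t_0}{16}.$$

The first term has modulus at least $(1+\rho^{-1})\rho^N/24\ge\rho^N/20$. For $N\ge3$, the second has modulus at most $\rho^N/60$. Therefore

$$\frac{\rho^N}{30}\le|f(t_0)-t_0^5|\le\frac{16}{5}N^5\|u-v\|_{L^\infty},$$

which is (4.1).

The function $u-v$ is a piecewise polynomial of degree at most six, so an inverse inequality gives $\|u-v\|_{L^1}\ge cN^{-7}\rho^N$. For large $N$ this is incompatible with (2.8). Parts 1 and 2 now follow from Theorems 2.3 and 2.2, respectively. ∎

For $N=32$, the right-hand side of (4.1) exceeds $6\times10^8$, whereas $|u|\le32$ on $\Omega$.

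*Remark* 4.1. The divergence is caused by interpolation and not by a lack of approximation power. When $3$ divides $N$, the space $X_h\cap\mathcal C^1$ contains the bicubic macro-elements of [8] on $\mathcal T_{3h}$. These approximate functions in $W^{4,\infty}$ to order $h^4$ in $L^\infty$ [8, Theorem 4.6].

**4.2. Nested rhombi.** We now allow general convex quadrilaterals. Fix $0<\delta<\frac15$, and set

$$x_j=j,\qquad y_j=j+\delta j(6-j),\qquad j=0,\dots,6.$$

The increments $\Delta_j=y_j-y_{j-1}=1+\delta(7-2j)$ are positive and distinct. For $j\ge1$, let $D_j=\{|x|/x_j+|y|/y_j<1\}$. We mesh the square $\Omega=D_6$ by the cell $D_1$ and the twenty intersections of the rings $D_{j+1}\setminus\overline{D}_j$, $1\le j\le5$, with the open quadrants. This is a conforming mesh of 21 strictly convex quadrilaterals with 24 vertices.

THEOREM 4.2. *On this mesh, the vertex values of the functions in $X_h\cap\mathcal C^1(\overline\Omega)$ form a proper subspace of $\mathbb R^{24}$. For data outside this subspace, no reconstruction is $\mathcal C^1$, whatever the value of $\alpha$. In particular, $\bar\alpha=\infty$.*

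*Proof.* Suppose that all data could be interpolated. Averaging over the reflections in the axes would then interpolate all symmetric data by functions that are even in $x$ and in $y$. Let $v\in X_h\cap\mathcal C^1(\overline\Omega)$ be such an even function, and put $f(x)=v(x,0)$ and $g(y)=v(0,y)$. We show that the ten numbers $f(x_j)$, $g(y_j)$, $1\le j\le5$, are confined to a space of dimension at most nine.

For $1\le j\le5$, write the gradient along a side of $D_j$ as

$$(P(t),Q(t))=\nabla v\big((1-t)x_j,\,ty_j\big),\qquad0\le t\le1.$$

*Step 1: $P$ and $Q$ are quadratic.* The cell outside this side has the bilinear parametrization

$$(s,t)\mapsto\big((1-t)(x_j+s),\ t(y_j+s\Delta_{j+1})\big).$$

Differentiating the pullback of $v$ with respect to $s$ at $s=0$ gives

$$(1-t)P+\Delta_{j+1}\,tQ\in\mathbb P_3. \tag{4.2}$$

If $j\ge2$, the cell inside gives the same relation with $\Delta_j$. As $\Delta_j\ne\Delta_{j+1}$, both $(1-t)P$ and $tQ$ are in $\mathbb P_3$. Since $P$ and $Q$ are continuous, they are in $\mathbb P_2$.

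If $j=1$, the cell inside is a parallelogram, so $P,Q\in\mathbb P_3$. Let $p,q$ be their coefficients of $t^3$. Relation (4.2) gives $p=\Delta_2q$. The derivative $-P+y_1Q$ of the cubic trace is quadratic, so $p=y_1q=\Delta_1q$. Hence $p=q=0$.

*Step 2: one relation for each rhombus.* Evenness gives

$$P(0)=f'(x_j),\quad P(1)=0,\qquad Q(0)=0,\quad Q(1)=g'(y_j).$$

The normal derivative of $v$ vanishes on the axes. In each cell of the rings, $v_{xy}$ therefore vanishes on the sides contained in the axes. Differentiating in the outer cell, we obtain

$$P'(0)=-x_jf''(x_j^+),\qquad Q'(1)=y_jg''(y_j^+).$$

For $j\ge2$, the inner cell gives the same formulas with left limits. Thus $f$ and $g$ are $\mathcal C^2$ at the knots with $2\le j\le5$.

Every quadratic satisfies $\int_0^1P=\frac23P(0)+\frac16P'(0)+\frac13P(1)$. Insert this formula, and its reflection for $Q$, into

$$g(y_j)-f(x_j)=\int_0^1(-x_jP+y_jQ)\,\mathrm dt.$$

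With $Lf(x)=f(x)-\frac23xf'(x)+\frac16x^2f''(x)$, the result is

$$Lf(x_j)=Lg(y_j),\qquad j=1,\dots,5, \tag{4.3}$$

where right derivatives are used for $j=1$.

*Step 3: counting.* The restrictions of $f$ to $[x_1,x_5]$ and of $g$ to $[y_1,y_5]$ are $\mathcal C^2$ cubic splines with three interior knots. Such pairs form a space of dimension 14. Direct computation gives

$$L1=1,\qquad Lx=\tfrac13x,\qquad L(x-k)_+^3=k^2(x-k)_+,\quad k=2,3,4.$$

These five functions span the continuous piecewise linear functions on $[1,5]$ with integer knots. The map $f\mapsto(Lf(x_j))_{j=1}^5$ is therefore onto, and the five conditions (4.3) are independent. The admissible pairs lie in a space of dimension 9, so they cannot take ten arbitrary values. ∎

*Remark* 4.2. This mesh has only four boundary edges. The unit square can thus be meshed conformingly by $n^2$ similar copies of it. Restriction to one copy shows that $\bar\alpha=\infty$ for every member of this shape-regular, quasi-uniform family.

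*Remark* 4.3. Theorem 4.2 contradicts parts 1 and 2(c) of [5, Proposition 2.5] in their stated generality. The proof there takes a $\mathcal C^1$ interpolant from the Bogner–Fox–Schmit construction. That construction is valid on tensor-product meshes, which include all the meshes in the experiments of [5], but not on arbitrary quadrilateral meshes.

## 5. Conclusion.

The mesh-independent threshold suggested by the experiments in [5] persists under uniform refinement of a parallelogram mesh of a simple polygon exactly when no coarse vertex is balanced. Otherwise the threshold has exact order $(2+\sqrt3)^{m/h}$ with $m\ge1$, and exceeding it can destroy convergence even for polynomial data. Smaller penalties retain the error estimate of [5], and biquartic elements have a bounded threshold on the same meshes. On general convex quadrilateral meshes, a finite threshold need not exist.

We have not determined whether the particular value $\alpha=5$ suffices on Cartesian grids. Nor have we classified the refinements of coarse meshes with nonaffine cells.

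## Appendix. Proof of Proposition 2.1.

The main step is to show that $M(\varepsilon)$ is onto for one value of $\varepsilon$. All cells and edges in this appendix belong to $\mathcal T_1$.

We use the ribbons familiar from parallelogram tilings; see, e.g., [9]. Start from a cell, cross one of its sides, of direction $d$, leave the next cell through the opposite side, and continue. The function $\det(d,\cdot)$ is constant on each side crossed and strictly monotone along the sequence. The process therefore reaches $\partial\Omega$. The cells visited form a *ribbon*, and each of them has two sides parallel to $d$.

LEMMA A.1. *Let $\eta_{zz'}=\eta_{z'z}$ be real weights on the edges such that $\sum_{z'\sim z}\eta_{zz'}(z'-z)=0$ for every $z\in\mathcal V$. Then $\eta=0$.*

*Proof.* We use Maxwell's reciprocal construction [11]. The vectors $\eta_{zz'}(z'-z)$, attached to the oriented edges, form a cycle with coefficients in $\mathbb R^2$. Since $\overline\Omega$ is a disk, this cycle is a boundary. That is, there are vectors $p_T$, with $p=0$ on the exterior face, such that

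$$\eta_{zz'}(z'-z)=p_{\rm left}-p_{\rm right}.$$

The number $\det(d,p)$ does not change across an edge of direction $d$. Following a ribbon to the exterior, we find $\det(d,p_T)=0$ for both side directions $d$ of any cell $T$. Hence all $p_T$ vanish. ∎

LEMMA A.2. *Every connected component of the union of the closed bent edges meets $\partial\Omega$.*

*Proof.* Suppose that a component $K$ is contained in $\Omega$. Let $\Gamma$ be the outer boundary of a sufficiently thin neighborhood of $K$. It is a Jordan curve in $\Omega$ that surrounds $K$ and meets no vertex and no bent edge. Since $\Omega$ is simply connected, $\partial\Omega$ lies outside $\Gamma$.

Crossing an edge that is not bent preserves the pair of side directions. All closed cells meeting $\Gamma$ therefore have the same pair. The two cells at a bent edge of $K$ have different pairs, so one of them has a side in a third direction $d$. Take a ribbon that starts from this cell through that side. The union of its closed cells is connected and meets both $K$ and $\partial\Omega$, so it meets $\Gamma$. This is impossible, because each of its cells has a side of direction $d$. ∎

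LEMMA A.3. *The map $M(1)$ is onto.*

*Proof.* Let $M(1)^t\omega=0$, and interpret $\omega_z\gamma_{zz'}$ as zero for $z\notin Z$. Set

$$\eta_{zz'}=\omega_z\gamma_{zz'}+\omega_{z'}\gamma_{z'z}.$$

By (2.4), the coefficient of $g_z$ in $\omega\cdot M(1)g$ is $\sum_{z'\sim z}\eta_{zz'}(z'-z)$. Lemma A.1 gives $\eta=0$.

Suppose that $\omega_z\ne0$ for some $z\in Z$. If $zz'$ is bent, then $\gamma_{zz'}\neq0$, and $\eta_{zz'}=0$ forces $z'\in Z$ and $\omega_{z'}\ne0$. By the definition of $Z$, the vertex $z$ lies on a bent edge. All vertices of the component of bent edges through $z$ then belong to $Z$ and are interior. This contradicts Lemma A.2. ∎

We can now conclude. By Lemma A.3, $\det(M(\varepsilon)M(\varepsilon)^t)$ is a nonzero polynomial. Consequently

$$H(\varepsilon)=\operatorname{tr}\big[(M(\varepsilon)M(\varepsilon)^t)^{-1}\big]$$

is a rational function, and for small $\varepsilon\ne0$ it satisfies

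$$\sigma(\varepsilon)^{-2}\le H(\varepsilon)\le\#Z\;\sigma(\varepsilon)^{-2}.$$

Since $M(\varepsilon)$ is bounded near $0$, the function $H$ is bounded below by a positive constant on both sides of $0$. Its Laurent expansion therefore begins with $C\varepsilon^{-2m}$, where $C>0$ and $m\ge0$ is an integer. This proves (2.5).

Finally, $\sigma$ is continuous, so $m=0$ if and only if $\sigma(0)>0$. The rows of $M(0)$ have disjoint supports. Hence $\sigma(0)>0$ if and only if none of them vanishes, that is, if and only if no vertex is balanced. ∎
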